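\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{a4}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\phi}{\varphi}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{On the worst-case loss of smoothness in deconvolution\\ with infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\phi$ be the characteristic function of an infinitely divisible distribution on the real line with $(1+|u|)^{-\alpha}\lesssim|\phi(u)|\lesssim(1+|u|)^{-\alpha+\delta}$, where $0<\delta\le\alpha$. For every $p\ne2$ the Fourier multiplier $1/\phi$ can lose more than $\alpha$ derivatives on the Besov spaces $B^s_{p,q}$. For $p\in\{1,\infty\}$ we determine the worst-case excess up to a factor $1+o(1)$, uniformly as $\alpha/\delta\to\infty$. If $\alpha$ is fixed and $\delta\to0$, it is asymptotic to $\log\log(1/\delta)/(2\log(1/\delta))$, whereas for $1<p<\infty$, $p\neq2$, it is $\delta^{1-|2/p-1|}$ up to logarithmic factors. The lower bounds come from symmetric laws whose L\'evy densities are smooth away from the origin.
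\end{abstract}

\section{Introduction}

An infinitely divisible distribution (IDD) $\mu$ on $\R$ with triplet $(\sigma^2,b,\nu)$ has the characteristic function
\[
\phi(u)=\F\mu(u)=\int e^{iux}\mu(\dd x)=\exp\Big(-\frac{\sigma^2u^2}{2}+ibu+\int\big(e^{iux}-1-iux\mathbf 1_{\{|x|\le1\}}\big)\nu(\dd x)\Big).
\]
As $\phi$ has no zeros, convolution with $\mu$ is undone by $f\mapsto\F^{-1}[\F f/\phi]$. We ask how many derivatives this operation can cost if only the size of $|\phi|$ is known. For $p\in[1,\infty]$ define the \emph{loss} $\beta_p(\mu)$ as the infimum of all $\beta>0$ for which the operator is bounded from $B^{s+\beta}_{p,q}(\R)$ to $B^s_{p,q}(\R)$ for all $s\in\R$ and $q\in[1,\infty]$.

The question comes from statistics. In the deconvolution model the decay of $|\phi|$ determines the rates of convergence \citep{fan1991}. The uniform central limit theorems of \citet{nicklReiss2012} for L\'evy measures and of \citet{soehlTrabs2012} for deconvolution estimators rely in addition on bounds for $1/\phi$ on Besov spaces. \citet{trabs2014} studied such bounds for IDDs under a regularity assumption: near the origin the symmetrized L\'evy measure has the form $k_s(x)\,\dd x/x$, where $k_s$ has finite positive variation. He showed that the loss is then finite exactly if $|\phi|$ has a polynomial lower bound, and that in this case $|\phi(u)|=|u|^{-k_s(0+)+o(1)}$. All three papers pass through Mihlin's multiplier theorem, which gives the same bound for every $p$. We know of no earlier example of an IDD whose loss exceeds the decay exponent of $|\phi|$.

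We drop all regularity assumptions. For $0<\delta\le\alpha$ let $\I(\alpha,\delta)$ be the class of IDDs with
\begin{equation}\label{eq:class}
(1+|u|)^{-\alpha}\lesssim|\phi(u)|\lesssim(1+|u|)^{-\alpha+\delta},\qquad u\in\R,
\end{equation}
where the constants may depend on $\mu$. For $\delta=\alpha$ only the lower bound is imposed. Our object is the \emph{worst-case excess}
\[
E_p(\alpha,\delta):=\sup_{\mu\in\I(\alpha,\delta)}\beta_p(\mu)-\alpha ,
\]
which is nondecreasing in $\delta$. By Plancherel's theorem there is no excess for $p=2$. We will see that $E_p(\alpha,\delta)>0$ for all other $p$. The main result, Theorem~\ref{thm:main}, states that uniformly as $\alpha/\delta\to\infty$
\begin{equation}\label{eq:main}
E_1(\alpha,\delta)=E_\infty(\alpha,\delta)=(1+o(1))\min\Big\{\frac12,\frac{F(\alpha L)}{L}\Big\},
\end{equation}
where, here and throughout,
\[
L:=2\log\frac{\alpha}{\delta},\qquad F(y):=\begin{cases}y,&0\le y\le1,\\ 1+\log y,&y>1.\end{cases}
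\]
The formula contains three regimes. If $\alpha L\le1$, the loss can be almost $2\alpha$. If $\delta$ is fixed and $\alpha\to\infty$, almost half a derivative can be lost in addition. If $\alpha$ is fixed and $\delta\to0$, then
\[
E_\infty(\alpha,\delta)\sim\frac{\log\log(1/\delta)}{2\log(1/\delta)},
\]
whatever the value of $\alpha$. So on the H\"older scale the excess disappears as the two exponents in \eqref{eq:class} merge, but extremely slowly. For $1<p<\infty$, $p\neq2$, and fixed $\alpha$ it disappears at the polynomial rate $\delta^{1-|2/p-1|}$, up to logarithmic factors (Theorem~\ref{thm:p}). We do not determine these factors, nor the exact value of $E_p$ for bounded $\alpha/\delta$.

The excess is related to the phenomenon of \citet{wienerPitt1938} that a measure need not be invertible although its Fourier transform is bounded away from zero. See \citet{zafran1973} and \citet{sarnak1980} for the spectra of measures acting on $L^p$. In the quantitative theory, \citet{nikolski1999} and \citet{ohrysko2026} identified $1/2$ as the threshold for $\inf|\F\mu|$ above which measures of norm one have uniformly bounded inverses. These results do not give growth exponents for transforms that tend to zero.

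Section~\ref{sec:upper} proves the upper bounds by expanding $1/\phi$ in the largest jumps. The positivity of $\nu$ compensates for the lack of information on the argument of $\phi$. Section~\ref{sec:lower} constructs the examples, and Section~\ref{sec:main} combines both.

\section{Upper bounds for the loss of smoothness}\label{sec:upper}

We write $\hat f=\F f$, $\theta:=|2/p-1|$ and $1/p+1/p'=1$. Constants $C$, and those hidden in $\lesssim$ and $O(\cdot)$, may depend on the distribution and on fixed parameters. They never depend on the running variables $u,N,R,S,k,J$.

For a smooth function $m$ let $\|m\|_{M_p}$ be the norm of $f\mapsto\F^{-1}[m\hat f]$ on $L^p(\R)$. Let $\|m\|_{M_p(N)}$ be its norm on the invariant subspace of all $f\in L^p(\R)$ with $\supp\hat f\subseteq[-N,N]$. Both quantities are submultiplicative. In particular, multiplying a function by $e^m$ changes the logarithm of its norm by at most the norm of $m$. Bernstein's inequality gives
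\begin{equation}\label{eq:bernstein}
\|1-e^{ix\,\cdot}\|_{M_p(N)}\le\min\{2,N|x|\}.
\end{equation}

Let $\mu\in\I(\alpha,\delta)$. The lower bound in \eqref{eq:class} forces $\sigma^2=0$. As in \citet{trabs2014} we may remove the drift and the jumps outside $[-1,1]$. Indeed, their contribution to $\phi$ and its reciprocal are Fourier transforms of finite signed measures, so they affect neither \eqref{eq:class} nor $\beta_p(\mu)$. Assume therefore $\supp\nu\subseteq[-1,1]$. Put $\Psi:=-\log|\phi|$ and let $Z$ be a standard Cauchy variable. By Tonelli's theorem
\begin{equation}\label{eq:cauchy}
\E\Psi(u+RZ)=\int\big(1-e^{-R|x|}\cos(ux)\big)\nu(\dd x),\qquad R\ge0,\ u\in\R .
\end{equation}
The left-hand side is finite, and the choice $u=0$, $R=1$ shows $\int|x|\nu(\dd x)<\infty$. After a translation we thus have
\begin{equation}\label{eq:reduced}
\phi=e^{-\psi},\qquad\psi(u)=\int_{[-1,1]}(1-e^{iux})\nu(\dd x).
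\end{equation}
All derivatives of $\psi$ are bounded, so $1/\phi$ acts on tempered distributions. We keep the form \eqref{eq:reduced} throughout this section.

\begin{lem}\label{lem:basic}
We have
\begin{equation}\label{eq:loss}
\beta_p(\mu)=\limsup_{N\to\infty}\frac{\log\|1/\phi\|_{M_p(N)}}{\log N}.
\end{equation}
The loss depends on $p$ only through $\theta$, is convex and nondecreasing in $\theta$, and satisfies $\beta_p(\mu)\le\alpha+\theta/2$.
\end{lem}

\begin{proof}
If $\beta$ exceeds the right-hand side of \eqref{eq:loss}, then $1/\phi$ enlarges the $L^p$-norm of the $j$th Littlewood--Paley block by a factor $\lesssim2^{j\beta}$. Hence $\beta_p(\mu)\le\beta$. Conversely, let the operator be bounded from $B^\beta_{p,1}$ to $B^0_{p,1}\subseteq L^p$ for some $\beta>0$. Since $\|f\|_{B^\beta_{p,1}}\lesssim N^\beta\|f\|_p$ for $\supp\hat f\subseteq[-N,N]$ and $N\ge1$, we obtain $\|1/\phi\|_{M_p(N)}\lesssim N^\beta$.

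Let $V\in C_c^\infty((-2,2))$ equal one near $[-1,1]$ and put $m_N:=V(\cdot/N)/\phi$. Then $\|1/\phi\|_{M_p(N)}\le\|m_N\|_{M_p}\lesssim\|1/\phi\|_{M_p(2N)}$. By duality and the Riesz--Thorin theorem, $\beta_p(\mu)$ is therefore a convex function of $1/p$ which is symmetric about $1/2$. Finally, $\|m_N\|_{M_2}\lesssim N^\alpha$ and $\|m_N\|_{M_1}\lesssim\|m_N\|_2+\|m_N'\|_2\lesssim N^{\alpha+1/2}$.
\end{proof}

We may thus assume $1\le p\le2$. Let $N$ be large and $\tau_N(x):=N(1-N|x|)_+$, so that $0\le\hat\tau_N(u)\le\min\{1,4N^2/u^2\}$. We introduce
\[
\nu_R(\dd x):=(1-e^{-R|x|})\nu(\dd x),\qquad w_R:=\nu_R*\tau_N,\qquad R\ge0 .
\]
The functions $w_R\ge0$ are supported in $[-2,2]$ and increase with $R$, starting from $w_0=0$. They describe the jumps larger than about $1/R$, observed at resolution $1/N$.

Put $\ell_R(u):=\log|1+R+iu|$. The Poisson formula gives $\E\ell_0(u+RZ)=\ell_R(u)$, and the right-hand side of \eqref{eq:cauchy} equals $\Psi(u)+\Re\hat\nu_R(u)$. Hence \eqref{eq:class} implies
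\[
(\alpha-\delta)\ell_R-C\le\Psi+\Re\hat\nu_R\le\alpha\ell_R+C .
\]
Taking differences, we find
\begin{equation}\label{eq:incr}
\big|\Re(\hat\nu_S-\hat\nu_R)-\alpha(\ell_S-\ell_R)\big|\le\delta\ell_S+C,\qquad0\le R\le S .
\end{equation}
With a sufficiently large constant $C_0$ we set
\[
\lambda:=\alpha\log N+C_0,\qquad D:=\delta\log N+C_0 .
\]
Then $\|w_N\|_1=\hat\nu_N(0)\le\lambda$. For $S\le N$ we have $\ell_S(u)\le\log N+\log(2+|u|/N)$, and so
\begin{equation}\label{eq:damp}
\ell_S\,\hat\tau_N\le\log N+C\quad\text{on }\R .
\end{equation}

To replace $\nu$ by $w_N$, write
\[
\psi(u)-\big(\hat\nu_N(0)-\hat w_N(u)\big)=\int(1-e^{iux})e^{-N|x|}\nu(\dd x)-\hat\nu_N(u)\big(1-\hat\tau_N(u)\big).
\]
From $ye^{-y}\le1-e^{-y}$ we get $\int|x|e^{-N|x|}\nu(\dd x)\le\lambda/N$. By \eqref{eq:bernstein} the right-hand side thus has $M_p(N/\log N)$-norm at most $2\lambda/\log N\lesssim1$. Consequently,
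\begin{equation}\label{eq:replace}
\|1/\phi\|_{M_p(N/\log N)}\lesssim N^\alpha\|e^{-\hat w_N}\|_{M_p}.
\end{equation}

We will use a norm which behaves like $L^2$ below the scale $1/\rho$ and like $L^p$ above it. For $\rho\ge1$ let
\[
P_\rho(x):=\frac\rho2e^{-\rho|x|},\qquad[f]_{p,\rho}:=\big\|(P_\rho*|f|^2)^{1/2}\big\|_p .
\]
This norm is translation invariant and monotone in $|f|$. It satisfies
\begin{equation}\label{eq:local}
\|f\|_p\le[f]_{p,\rho},\qquad[w*f]_{p,\rho}\le\|w\|_1[f]_{p,\rho},\qquad[P_\rho*f]_{p,\rho}\lesssim\|f\|_p .
\end{equation}
The first two estimates are Jensen's and Minkowski's inequalities. For the third, Minkowski's inequality gives $(P_\rho*|P_\rho*f|^2)^{1/2}\le(P_\rho*P_\rho^2)^{1/2}*|f|$, and the $L^1$-norm of $(P_\rho*P_\rho^2)^{1/2}$ is finite and independent of $\rho$. Moreover, uniformly in $\rho,r\ge1$,
\begin{equation}\label{eq:support}
[f]_{1,\rho}\lesssim\sqrt r\,\|f\|_2\qquad\text{if }\supp f\subseteq[-r,r].
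\end{equation}
Here one uses the Cauchy--Schwarz inequality on $[-r,r]$ and $P_\rho*|f|^2(x)\le P_\rho(|x|-r)\|f\|_2^2$ outside.

Let $T_R$ be the operator with multiplier $\exp(-(\hat w_N-\hat w_R))$. It involves essentially only jumps smaller than $1/R$, and in the norm of that scale it is cheap. The proof uses exponential weights in the manner of \citet{combesThomas1973}.

\begin{lem}\label{lem:small}
For $0\le R\le N$ and $\rho=1+R$ we have $[T_Rf]_{p,\rho}\le\sqrt2\,e^{11D}[f]_{p,\rho}$.
\end{lem}

\begin{proof}
Let $v:=w_N-w_R\ge0$. Since $\ell_N\ge\ell_R$, the estimates \eqref{eq:incr} and \eqref{eq:damp} give $\Re\hat v\ge-D$ on $\R$. Note that
\[
e^{\rho(|x|+1/N)/2}-1\le e\,(e^{\rho|x|/2}-1)+\rho/N\qquad\text{and}\qquad\nu_N-\nu_R\le e\cdot e^{-\rho|x|}\nu .
\]
Therefore, for real $u$,
\begin{align*}
|\hat v(u\pm i\rho/2)-\hat v(u)|&\le\int(e^{\rho|x|/2}-1)v(x)\,\dd x\\
&\le e^2(\nu_\rho-\nu_{\rho/2})(\R)+\frac\rho N(\nu_N-\nu_R)(\R)\le e^2D+2D .
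\end{align*}
The last step is \eqref{eq:incr} at $u=0$, combined with $\ell_\rho(0)-\ell_{\rho/2}(0)\le\log2$ and $\frac\rho N\log\frac{1+N}\rho\le1$. Hence $|e^{-\hat v(u\pm i\rho/2)}|\le e^{11D}$.

The operator $T_R$ is convolution with $\sum_j(-v)^{*j}/j!$, a signed measure with all exponential moments. Plancherel's theorem thus yields $\|e^{\pm\rho x/2}T_Rf\|_2\le e^{11D}\|e^{\pm\rho x/2}f\|_2$. We apply this with the lower sign to $f\mathbf 1_{(0,\infty)}$ and with the upper sign to $f\mathbf 1_{(-\infty,0]}$, and obtain
\[
\|e^{-\rho|x|/2}T_Rf\|_2\le\sqrt2\,e^{11D}\|e^{-\rho|x|/2}f\|_2 .
\]
By translation invariance, $P_\rho*|T_Rf|^2\le2e^{22D}P_\rho*|f|^2$ at every point.
\end{proof}

The large jumps, in turn, spread a function out. We control only the real part of $\hat w_R$, but $w_R$ is dominated by its symmetrization. Exploiting a majorant with small Fourier transform is an idea familiar from additive combinatorics, see \citet{green2005}.

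\begin{lem}\label{lem:large}
Let $0\le R\le N$, $\rho=1+R$, $0\le w\le w_R$ and $B:=4\lambda^\theta D^{1-\theta}$. For $f\in L^p\cap L^2$ and $k\ge1$ there is a decomposition $w^{*k}*f=f_k+G_k$ with $|f_k|\le w^{*k}*|f|$ and
\[
\|f_k\|_2\le(2D)^k\|f\|_2,\qquad\|f_k\|_p\le B^k\|f\|_p,\qquad[G_k]_{p,\rho}\lesssim k\lambda^k\|f\|_p .
\]
\end{lem}

\begin{proof}
Put $W:=w_R+w_R(-\,\cdot)$ and $h:=W-P_\rho*W$. Then $\|h\|_1\le4\lambda$ and
\[
\hat h(u)=2\Re\hat\nu_R(u)\,\hat\tau_N(u)\,\frac{u^2}{\rho^2+u^2}.
\]
With $y:=(\rho^2+u^2)/(1+u^2)\ge1$ we have $0\le(\ell_R-\ell_0)(u)\frac{u^2}{\rho^2+u^2}\le\frac{\log y}{2y}\le1$. So \eqref{eq:incr} and \eqref{eq:damp} give $\|\hat h\|_\infty\le2D$, and interpolation gives $\|\hat h\|_{M_p}\le B$.

Let $f_0:=f$. Given $f_{j-1}$, we have
\[
|w*f_{j-1}|\le W*|f_{j-1}|=P_\rho*W*|f_{j-1}|+h*|f_{j-1}| .
\]
Define $g_j$ by truncating the modulus of $w*f_{j-1}$ pointwise at the height $P_\rho*W*|f_{j-1}|$, keeping its argument. Put $f_j:=w*f_{j-1}-g_j$. Then
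\[
|f_j|\le\min\big\{w*|f_{j-1}|,\ \big|h*|f_{j-1}|\big|\big\},
\]
which proves the three claims on $f_k$ as well as $\|f_j\|_p\le\lambda^j\|f\|_p$. By \eqref{eq:local} we have $[g_j]_{p,\rho}\lesssim\|W*|f_{j-1}|\|_p\le2\lambda^j\|f\|_p$. Since $G_k=\sum_{j=1}^kw^{*(k-j)}*g_j$, another application of \eqref{eq:local} finishes the proof.
\end{proof}

\begin{prop}\label{prop:upper}
Let $0<\delta\le\alpha$ and $p\in[1,\infty]$.
\begin{enumerate}
\item[(i)] $E_p(\alpha,\delta)\le\min\{\alpha,\theta/2\}$.
\item[(ii)] If $\alpha>2\delta$ and $L':=L-2\log2$, then $E_1(\alpha,\delta)\le F(\alpha L')/L'+11\delta$.
\item[(iii)] $E_p(\alpha,\delta)\le43\,\alpha^\theta\delta^{1-\theta}\log(e\alpha/\delta)$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:basic}, \eqref{eq:replace} and $\|e^{-\hat w_N}\|_{M_p}\le e^\lambda$.

For the other parts let $\Pi_k(z):=\sum_{j\le k}(-z)^j/j!$, so that $\Pi_k+\Pi_k'=(-z)^k/k!$. Fix $S\in[0,N]$ and put $z_R:=\hat w_R-\hat w_S$. Integrating the derivative of $R\mapsto\Pi_k(z_R)e^{z_R-z_N}$ gives
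\begin{equation}\label{eq:expansion}
e^{-(\hat w_N-\hat w_S)}=\Pi_k(z_N)-\int_S^N(\partial_R\hat w_R)\,e^{-(\hat w_N-\hat w_R)}\,\frac{(-z_R)^k}{k!}\,\dd R .
\end{equation}
The map $R\mapsto w_R\in L^1$ is continuously differentiable, so \eqref{eq:expansion} is an identity in the algebra of finite measures. As $\partial_Rw_R\ge0$, we have $\int_0^N\|\partial_Rw_R\|_1\,\dd R\le\lambda$. Furthermore,
\[
\|\Pi_k(z_N)\|_{M_p}\le\Sigma_k:=\sum_{j\le k}\frac{\lambda^j}{j!}\le e^{kF(\lambda/k)},
\]
where for $\lambda>k$ we used $\lambda^j\le(\lambda/k)^kk^j$. In both cases we will choose $k=k(N)$ such that $k/\log N$ converges to some $\kappa>0$ and
\begin{equation}\label{eq:goal}
\|e^{-\hat w_N}\|_{M_p}\lesssim k\lambda e^{11D}\Sigma_k .
\end{equation}
By \eqref{eq:loss} and \eqref{eq:replace} this implies
\begin{equation}\label{eq:kappa}
\beta_p(\mu)\le\alpha+\kappa F(\alpha/\kappa)+11\delta .
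\end{equation}

(ii) Take $k:=1+\lceil\log N/(2\log(\lambda/(2D)))\rceil$. Then $\kappa=1/L'$ and $(2D)^{k-1}\sqrt N\le\lambda^{k-1}$. We apply Lemma~\ref{lem:large} with $k-1$ in place of $k$ and $w=f=w_R$, noting that $\|w_R\|_2\le\lambda\sqrt N$. The function $f_{k-1}$ is supported in $[-2k,2k]$ and satisfies $\|f_{k-1}\|_2\le\lambda^k$. Together with \eqref{eq:support} we get $[w_R^{*k}]_{1,1+R}\lesssim k\lambda^k$. Lemma~\ref{lem:small} and \eqref{eq:local} now yield $\|T_Rw_R^{*k}\|_1\lesssim e^{11D}k\lambda^k$. Thus \eqref{eq:goal} follows from \eqref{eq:expansion} with $S=0$.

(iii) Let $\Lambda:=\sup_{0\le S\le N}\|T_S\|_{L^p\to L^p}\le e^\lambda$. We apply \eqref{eq:expansion} to $f\in L^p\cap L^2$ and split $(w_R-w_S)^{*k}*f=f_k+G_k$ by Lemma~\ref{lem:large}. Bounding $T_Rf_k$ by means of $\Lambda$ and $T_RG_k$ by Lemma~\ref{lem:small}, we obtain
\[
\Lambda\le\Sigma_k+\frac{\lambda}{k!}\big(\Lambda B^k+Ce^{11D}k\lambda^k\big).
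\]
For $k:=\lceil8B\rceil$ we have $\kappa=32\alpha^\theta\delta^{1-\theta}$, and $\lambda B^k/k!\le\lambda e^{-k}\le1/2$ for large $N$. The term containing $\Lambda$ can be absorbed on the left, which proves \eqref{eq:goal}. It remains to insert $\delta\le\alpha^\theta\delta^{1-\theta}$ and $F(\alpha/\kappa)\le F(\alpha/\delta)=\log(e\alpha/\delta)$ into \eqref{eq:kappa}.
\end{proof}

\section{A random L\'evy measure with large loss}\label{sec:lower}

We look for jump sizes with two competing properties. They should be random enough to make $|\phi|$ almost a power of $|u|$. At the same time many of their sums should be well separated, so that the alternating series for $1/\phi$ cannot cancel. We achieve this by perturbing the digits of a positional number system. The use of randomness on each scale to control a Fourier transform goes back to the construction of Salem sets \citep{salem1951,bluhm1996}.

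Two known results will be used.
\begin{itemize}
\item \citet{boseChowla1962}: for a prime $n$ and an integer $K\ge1$ there are integers $1\le b_1<\dots<b_n\le n^K$ such that the sums $b_{i_1}+\dots+b_{i_K}$ with $i_1\le\dots\le i_K$ are distinct. (The case $K=1$ is trivial.)
\item \citet{mcdiarmid1989}: if $Y$ is a function of $M$ independent variables and changes by at most $c$ when one of them is altered, then for $s\in\R$ and $y>0$
\begin{equation}\label{eq:mcd}
\E e^{s(Y-\E Y)}\le e^{s^2Mc^2/8},\qquad\mathbb P(|Y-\E Y|>y)\le2e^{-2y^2/(Mc^2)} .
\end{equation}
\end{itemize}

Fix $\bar\alpha>0$, an integer $K\ge1$ and a prime $n$, and put
\[
a_i:=b_i+3Kn^K,\qquad Q:=50K^2n^K,\qquad\lambda_0:=\bar\alpha\log Q,\qquad t:=\lambda_0/n .
\]
With independent variables $\xi_{j,i}$, uniformly distributed on $[0,1/(4K)]$, the jump sizes are
\[
x_{j,i}:=Q^{-j}(a_i+\xi_{j,i})\in[3Q^{-j},Q^{1-j}/10],\qquad j\ge1,\ 1\le i\le n .
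\]
We write $x_j:=(x_{j,1},\dots,x_{j,n})$ and use the digit set $\D:=\{d\in\Z^n:|d|_1\le K\}$.

\begin{lem}\label{lem:sep}
For every $J\ge1$ the points $y_{\mathbf d}:=\sum_{j\le J}d_j\cdot x_j$, indexed by $\mathbf d=(d_1,\dots,d_J)\in\D^J$, have mutual distances at least $Q^{-J}/4$.
\end{lem}

\begin{proof}
Let $r\in\D-\D$ be nonzero. If $\sum_ir_i\ne0$, then $|r\cdot a|\ge3Kn^K-2Kn^K\ge1$. Otherwise the positive and the negative part of $r$ define two different multisets of indices of the same size, which is at most $K$. Filling both up to size $K$ with the index $1$, we see that $r\cdot a=r\cdot b$ is a nonzero integer. In both cases $1/2\le Q^j|r\cdot x_j|\le10K^2n^K$. If $\mathbf d$ and $\mathbf d'$ first differ at position $j$, we conclude
\[
|y_{\mathbf d}-y_{\mathbf d'}|\ge Q^{-j}\Big(\frac12-\frac{10K^2n^K}{Q-1}\Big)\ge\frac{Q^{-j}}4 .\qedhere
\]
\end{proof}

Let $\omega(d)$, $d\in\Z^n$, be the Fourier coefficients of $\zeta\mapsto\exp(t\sum_i\cos\zeta_i)$ on the torus $(\R/2\pi\Z)^n$, that is,
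\begin{equation}\label{eq:walks}
\omega(d)=\sum_{k\ge0}\frac{(t/2)^k}{k!}\,\#\{\text{nearest neighbor walks of length $k$ from $0$ to $d$}\}.
\end{equation}
We denote by $\Gamma_p\ge1$ the norm of the matrix $(\omega(d'-d))_{d',d\in\D}$ on $\ell^p(\D)$. The next result shows that each scale contributes almost a factor $\Gamma_p$ to the norm of $1/\phi$.

\begin{prop}\label{prop:lower}
Let $1\le p\le2$ and $\eps:=2\bar\alpha\sqrt{(\log Q)/n}$. There is a symmetric IDD $\mu$, whose L\'evy density is supported in $[-1,1]$ and smooth away from the origin, such that
\[
\limsup_{|u|\to\infty}\Big|\frac{\log\phi(u)}{\log|u|}+\bar\alpha\Big|\le\eps\qquad\text{and}\qquad\beta_p(\mu)\ge\bar\alpha+\frac{\log\Gamma_p}{\log Q}-\frac{\eps^2}8 .
\]
\end{prop}

\begin{proof}
First let $\nu$ put mass $t/2$ on each of the points $\pm x_{j,i}$, so that $\phi=e^{-\psi}$ with
\[
\psi(u)=t\sum_{j\ge1}\sum_{i\le n}\big(1-\cos(ux_{j,i})\big).
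\]
We show that both inequalities hold almost surely, and smooth $\nu$ at the end. Let $\psi_J$ be the part of the sum with $j\le J$. For each fixed $A>0$, \eqref{eq:bernstein} yields
\begin{equation}\label{eq:tail}
\|\psi-\psi_J\|_{M_p(AQ^J)}\le\lambda_0\sum_{j>J}AQ^{J+1-j}\lesssim1 ,
\end{equation}
and the same bound holds for $\sup_{|u|\le AQ^J}|\psi(u)-\psi_J(u)|$.

\emph{Step 1: the decay of $\phi$.} Let $Q^{J-1}\le u\le Q^J$. Since $|\E\cos(ux_{j,i})|\le8KQ^j/u$, we have $\E\psi_J(u)=J\lambda_0+O(1)=\bar\alpha\log u+O(1)$. By \eqref{eq:mcd} with $M=Jn$ and $c=2t$,
\[
\mathbb P\big(|\psi_J(u)-\E\psi_J(u)|>\eps J\log Q\big)\le2\exp\Big(-\frac{\eps^2Jn}{2\bar\alpha^2}\Big)=2Q^{-2J}.
\]
These probabilities are summable over $J$ and the integers $u\in[Q^{J-1},Q^J]$. As $\psi$ is even and Lipschitz continuous, the first inequality follows from \eqref{eq:tail} and the Borel--Cantelli lemma.

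\emph{Step 2: the expected multiplier norm.} Let $N:=AQ^J$ with a constant $A\ge4$ to be chosen, and put
\[
m_J(u):=e^{\psi_J(u)-J\lambda_0}=\exp\Big(-t\sum_{j\le J}\sum_{i\le n}\cos(ux_{j,i})\Big),\qquad Y_J:=\log\|m_J\|_{M_p(2N)} .
\]
The function $\exp(-t\sum_i\cos\zeta_i)$ has the Fourier coefficients $(-1)^{|d|_1}\omega(d)$. The signs do not change the matrix norm, because $(-1)^{|d'-d|_1}=(-1)^{|d'|_1}(-1)^{|d|_1}$. Hence there are $c,c'\in\R^{\D}$ with $\|c\|_{\ell^p}=\|c'\|_{\ell^{p'}}=1$ such that
\[
\Phi(\zeta):=\exp\Big(-t\sum_i\cos\zeta_i\Big)\sum_{d,d'\in\D}c_dc'_{d'}e^{i(d-d')\cdot\zeta}
\]
has mean $\Gamma_p$ on the torus. Take a Schwartz function $\chi$ with $\|\chi\|_2=1$ and $\supp\hat\chi\subseteq[1,2]$, and define
\[
f(y):=N^{1/p}\sum_{\mathbf d\in\D^J}c_{d_1}\cdots c_{d_J}\,\chi\big(N(y-y_{\mathbf d})\big).
\]
Define $g$ in the same way with $p'$ and $c'$. By Lemma~\ref{lem:sep} the points $Ny_{\mathbf d}$ are $1$-separated. Forming linear combinations of $1$-separated translates of $\chi$ is a bounded map $\ell^1\to L^1$ and $\ell^\infty\to L^\infty$, with norms bounded in terms of $\chi$ alone. By interpolation, $\|f\|_p\lesssim1$ and $\|g\|_{p'}\lesssim1$. Plancherel's theorem now gives, with a deterministic constant,
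\begin{equation}\label{eq:pairing}
e^{Y_J}\gtrsim\Big|\int\F^{-1}[m_J\hat f]\,\bar g\Big|=\Big|\frac1{2\pi}\int_1^2|\hat\chi(v)|^2\prod_{j\le J}\Phi(Nvx_j)\,\dd v\Big| .
\end{equation}

For $v\in[1,2]$ the variables $Nvx_{j,i}$ are independent and uniform on intervals of length at least $AQ^{J-j}/(4K)$. Modulo $2\pi$, the law of $Nvx_j$ is therefore within total variation distance $O(Q^{j-J}/A)$ of the uniform law on the torus. Thus $\E\Phi(Nvx_j)=\Gamma_p(1+O(Q^{j-J}/A))$, with a constant independent of $A,j,J,v$. For sufficiently large $A$ it follows that
\[
\Re\,\E\prod_{j\le J}\Phi(Nvx_j)\ge\tfrac12\Gamma_p^J\qquad\text{for all }J\ge1,\ v\in[1,2].
\]
By \eqref{eq:pairing} we obtain $\E e^{Y_J}\gtrsim\Gamma_p^J$.

\emph{Step 3: concentration.} Altering one $\xi_{j,i}$ multiplies $m_J$ by a function of the form $\exp(t\cos(ux)-t\cos(ux'))$. By \eqref{eq:bernstein} this changes $Y_J$ by at most $t\min\{2,2N|x-x'|\}$. So $Y_J$ is a continuous function of the $\xi_{j,i}$, and \eqref{eq:mcd} applies with $M=Jn$ and $c=2t$. Its first part with $s=1$ yields
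\[
\E Y_J\ge\log\E e^{Y_J}-\frac{Jnt^2}2\ge J\log\Gamma_p-\frac{\eps^2}8J\log Q-O(1).
\]
Its second part and the Borel--Cantelli lemma show $(Y_J-\E Y_J)/J\to0$ almost surely. By \eqref{eq:tail} we have $\log\|1/\phi\|_{M_p(2N)}=J\lambda_0+Y_J+O(1)$. Formula \eqref{eq:loss}, which is available by Step~1, gives the second inequality.

\emph{Step 4: smoothing.} Fix a realization for which both inequalities hold. Replace each atom at $\pm x_{j,i}$ by a smooth nonnegative bump of the same mass and center and of radius $Q^{-j^2}$, keeping $\nu$ symmetric. By \eqref{eq:bernstein} the resulting change of $\psi$ is at most
\[
\lambda_0\sum_{j\ge1}\min\{2,NQ^{-j^2}\}\lesssim\sqrt{\log N},\qquad N\ge2,
\]
both in $M_p(N)$ and uniformly on $[-N,N]$. Neither inequality is affected.
\end{proof}

\begin{cor}\label{cor:lower}
Let $p\in[1,\infty]$. As $L\to\infty$, uniformly over all $(\alpha,\delta)$ with $\delta\le1$,
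\begin{align}
E_1(\alpha,\delta)&\ge(1-o(1))\frac{F(\alpha L)}L-\delta,\label{eq:low1}\\
E_p(\alpha,\delta)&\ge\frac{1-o(1)}L\log\Big(1+\frac{\alpha^\theta\delta^{1-\theta}L^{(1+\theta)/2}}{34}\Big)-\delta .\label{eq:lowp}
\end{align}
\end{cor}

\begin{proof}
We may assume $p\le2$. Fix $K$, put $\bar\alpha:=\alpha-\delta/2$ and choose a prime $n$ between $72KLe^L$ and $144KLe^L$. Then $K(L+1)\le\log Q=(1+o(1))KL$. If $L$ is large in terms of $K$, we thus have $\log Q\le2KL$, and hence
\[
\eps\le\tfrac13\alpha e^{-L/2}=\delta/3,\qquad\lambda_0\ge\alpha\big(1-\tfrac12e^{-L/2}\big)K(L+1)\ge K\alpha L .
\]
The law from Proposition~\ref{prop:lower} therefore belongs to $\I(\alpha,\delta)$, and
\begin{equation}\label{eq:gamma}
E_p(\alpha,\delta)\ge(1-o(1))\frac{\log\Gamma_p}{KL}-\delta .
\end{equation}

Let $p=1$ and $y:=\alpha L$. By \eqref{eq:walks},
\[
\Gamma_1\ge\sum_{d\in\D}\omega(d)\ge\sum_{k\le K}\frac{\lambda_0^k}{k!}\ge\sum_{k\le K}\frac{(Ky)^k}{k!}.
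\]
For $y\ge1$ the term $k=K$ is at least $(ey)^K/(e\sqrt K)$. For $y\le1$ Markov's inequality for the Poisson distribution bounds the sum from below by $e^{Ky}(1-\frac{Ky}{K+1})\ge e^{Ky}(K+1)^{-y}$. In both cases
\[
\log\Gamma_1\ge\big(K-\log(3K)\big)F(y).
\]
Since $K$ can be taken arbitrarily large, \eqref{eq:low1} follows from \eqref{eq:gamma}.

For \eqref{eq:lowp} take $K=1$, so that $\D$ consists of the origin and its $2n$ neighbors. We test the matrix with the vectors which equal $1$ at the origin and $(2n)^{-1/p}$, respectively $(2n)^{-1/p'}$, elsewhere. Their scalar product and the product of their norms both equal $2$. Using $\omega\ge0$, $\omega(0)\ge1$ and $\omega(d)\ge t/2$ for $|d|_1=1$, we get
\[
\Gamma_p\ge1+\tfrac12\lambda_0(2n)^{-1/p'}\ge1+\tfrac12\alpha L\,(288Le^L)^{-(1-\theta)/2}\ge1+\frac{\alpha^\theta\delta^{1-\theta}L^{(1+\theta)/2}}{34}.\qedhere
\]
\end{proof}

\section{The worst-case Fourier multiplier theorem}\label{sec:main}

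For $p\in\{1,\infty\}$ the bounds of the last two sections match, including the constant.

\begin{thm}\label{thm:main}
As $L=2\log(\alpha/\delta)\to\infty$, uniformly over all $0<\delta\le\alpha$,
\[
E_1(\alpha,\delta)=E_\infty(\alpha,\delta)=(1+o(1))\min\Big\{\frac12,\frac{F(\alpha L)}L\Big\}.
\]
In particular, for every fixed $\alpha>0$,
\[
\lim_{\delta\to0}\frac{\log(1/\delta)}{\log\log(1/\delta)}\,E_\infty(\alpha,\delta)=\frac12 .
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:basic} gives $E_1=E_\infty$. Recall that $\alpha=\delta e^{L/2}$.

Suppose first that $\delta\le L^{-2}$. Then $\alpha L\le e^{L/2}/L$, and for large $L$
\[
\min\{\alpha,1/L\}\le F(\alpha L)/L\le1/2 .
\]
In particular $\delta=o(F(\alpha L)/L)$. The claim follows from \eqref{eq:low1} and Proposition~\ref{prop:upper}(ii), since $F(\alpha L')\le F(\alpha L)$ and $L'/L\to1$.

Now let $\delta>L^{-2}$. Then $\alpha L>e^{L/2}/L$, so $F(\alpha L)/L\ge1/2-o(1)$. By Proposition~\ref{prop:upper}(i) it suffices to show $E_1(\alpha,\delta)\ge1/2-o(1)$. For large $L$ we have $\alpha\ge e^{L/3}$, and hence $\delta>\delta_0:=(3\log\alpha)^{-2}$. Since $\delta_0\to0$ and $2\log(\alpha/\delta_0)\sim2\log\alpha$, the bound \eqref{eq:low1} yields $E_1(\alpha,\delta)\ge E_1(\alpha,\delta_0)\ge1/2-o(1)$.
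\end{proof}

For intermediate $p$ the excess is governed by the weighted geometric mean $\alpha^\theta\delta^{1-\theta}$.

\begin{thm}\label{thm:p}
Let $p\in[1,\infty]$, $p\ne2$, and $\theta=|2/p-1|$.
\begin{enumerate}
\item[(i)] $E_p(\alpha,\delta)>0$ for all $0<\delta\le\alpha$.
\item[(ii)] If $1<p<\infty$ and $\alpha>0$ is fixed, then for $\delta\to0$
\[
\delta^{1-\theta}\big(\log(1/\delta)\big)^{-(1-\theta)/2}\lesssim E_p(\alpha,\delta)\lesssim\delta^{1-\theta}\log(1/\delta),
\]
with constants depending only on $\alpha$ and $p$.
\item[(iii)] If $\alpha\to\infty$ and $\delta\in(0,\alpha]$ satisfies $\log^+(1/\delta)/\log\alpha\to\gamma\in[0,\infty)$, then
\[
E_p(\alpha,\delta)\to\frac12\Big(\theta-\frac\gamma{1+\gamma}\Big)_+ .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (ii) follows from Proposition~\ref{prop:upper}(iii) and \eqref{eq:lowp}, where the term $-\delta$ is negligible because $\theta>0$. Part (i) follows from (ii), Theorem~\ref{thm:main} and the monotonicity in $\delta$.

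For the lower bound in (iii) we may replace $\delta$ by $\min\{\delta,1/\log\alpha\}$, which does not change $\gamma$. Then
\[
L=(2+2\gamma+o(1))\log\alpha,\qquad\alpha^\theta\delta^{1-\theta}=\alpha^{\theta-\gamma(1-\theta)+o(1)},
\]
and \eqref{eq:lowp} gives the claim. For $\gamma=0$ the upper bound is Proposition~\ref{prop:upper}(i). Let $\gamma>0$ and $\theta_0:=\gamma/(1+\gamma)$. Proposition~\ref{prop:upper}(iii) shows $\limsup E_p\le0$ whenever $\theta<\theta_0$. Theorem~\ref{thm:main} shows $E_1\to1/(2+2\gamma)=(1-\theta_0)/2$. By Lemma~\ref{lem:basic}, $E_p$ is a convex function of $\theta$. Interpolating between $\theta_1<\theta_0$ and $1$ and letting $\theta_1\uparrow\theta_0$, we obtain $\limsup E_p\le(\theta-\theta_0)/2$ for $\theta\ge\theta_0$.
\end{proof}

All lower bounds stem from Proposition~\ref{prop:lower}. Both theorems thus remain true if the supremum defining $E_p$ is restricted to symmetric laws whose L\'evy density is compactly supported and smooth away from the origin. These laws meet every requirement of Assumption~2 in \citet{trabs2014} other than the finite positive variation of $k_s$ at zero.

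We close with the two extreme cases, in which the upper bound in \eqref{eq:class} is absent or has the same exponent as the lower bound.

\begin{cor}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] Among the IDDs with $|\phi(u)|\gtrsim(1+|u|)^{-\alpha}$, the supremum of $\beta_\infty(\mu)$ is $(2-o(1))\alpha$ as $\alpha\to0$. For $p\ne2$ the supremum of $\beta_p(\mu)$ is $\alpha+|1/p-1/2|-o(1)$ as $\alpha\to\infty$.
\item[(ii)] If an IDD satisfies $|\phi(u)|=|u|^{-\alpha+o(1)}$ as $|u|\to\infty$, then $\beta_p(\mu)=\alpha$ for all $p\in[1,\infty]$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The class in question is $\I(\alpha,\alpha)$. As $\alpha\to0$, Proposition~\ref{prop:upper}(i) and Theorem~\ref{thm:main} give $\alpha\ge E_\infty(\alpha,\alpha)\ge E_\infty(\alpha,\alpha^2)\sim\alpha$. The second claim is Theorem~\ref{thm:p}(iii) with $\gamma=0$.

(ii) We have $\mu\in\I(\alpha+\delta,2\delta)$ for all small $\delta>0$. Hence
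\[
\alpha=\beta_2(\mu)\le\beta_p(\mu)\le\alpha+\delta+E_1(\alpha+\delta,2\delta),
\]
and by Theorem~\ref{thm:main} the right-hand side tends to $\alpha$ as $\delta\to0$.
\end{proof}

\end{document}
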